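# The Variable Limit of Higher-Order GNNs: Model Checking with Shallow Local Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2024) showed that their RL-CONGEST model, run on the $k$-WL graph of an $n$-vertex graph, decides prenex counting sentences with $k$ variables. They asked whether it can handle one more variable, or sentences that are not prenex. We show that it can do both: for $k\ge2$, every counting sentence with $k+1$ variables is decided at constant depth and width one. Our main result is a matching unconditional lower bound. It applies to networks that start from identifiers and atomic types, compute with polynomial-size $\mathsf{AC}^0$ circuits, and run for $o(\log n/\log\log n)$ rounds. For $k\ge8$, some first-order sentence with $k+2$ variables requires polynomial width, with an exponent that tends to one as $k$ grows. For every $k\ge2$ and $\epsilon>0$, some sentence with $k+3$ variables requires width above $n^{1-\epsilon}$, although width $n$ suffices for all sentences. These bounds hold even when one node has enough computing power to evaluate the sentence alone. They cover max-aggregation GNNs with unique identifiers, but not exact sum aggregation.

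## 1 Introduction

Higher-order Graph Neural Networks (GNNs) keep a state for each $k$-tuple of vertices (Morris et al., 2019; Maron et al., 2019). They are usually compared with the Weisfeiler-Lehman (WL) hierarchy, whose limits come from anonymity. Those limits disappear when nodes have identifiers, and the question becomes one of resources (Loukas, 2020).

Cui et al. (2024) introduced the Resource-Limited CONGEST (RL-CONGEST) model to account for depth, width and local computation together. They proposed model checking as the benchmark for higher-order GNNs. Their Theorem 8 decides prenex $\mathcal C^k$ sentences on the $k$-WL graph in $O(k^2)$ rounds. Their third open problem asks about prenex $\mathcal C^{k+1}$ and general $\mathcal C^k$.

We study how far this theorem can be improved. Our lower bounds concern *shallow* networks (Definition 2), which include networks with $\mathsf{AC}^0$ nodes and $o(\log n/\log\log n)$ rounds. We obtain **three results**:

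- **One More Variable Is Free.** For $k\ge2$, a shallow network of width one decides any fixed $\mathcal C^{k+1}$ sentence, prenex or not. This answers both parts of the open problem.

- **Two More Variables Require Polynomial Width.** For $k\ge8$, there is a first-order sentence with $k+2$ variables that no shallow network of width $n^{o(1)}$ decides. The limit is therefore exactly $k+1$. With $k+3$ variables and any $k\ge2$, shallow networks can be forced to use almost the width needed to send the whole graph to one node.

- **Prenex Sentences Are Hard for Small Nodes.** For $k\ge2$, shallow networks with local circuits of size $n^{2-\epsilon}$ cannot detect dominating sets of size $k+2$, at any width. This property is prenex with $k+3$ variables.

The second result is our main contribution. It bounds communication: the hard sentence is chosen before the local circuits, and any polynomial circuit size is allowed.

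Section 2 defines the model, and Section 3 reviews earlier lower bounds. Section 4 states the theorems and explains the constructions. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Input graphs are simple and undirected, and their vertex set $V$ has size $n$. We write $[r]=\{1,\dots,r\}$. For $\boldsymbol v\in V^k$, the tuple $\boldsymbol v_{[i]\leftarrow u}$ has $u$ in coordinate $i$ and otherwise agrees with $\boldsymbol v$. Logarithms are binary. The order $k$ and the sentence are fixed as $n$ grows.

### 2.2 Bounded-Variable Logic

The set $\mathcal L^s$ consists of the first-order sentences over adjacency $E$ and equality that use at most $s$ variable names. Names may be requantified. The set $\mathcal C^s$ also permits the quantifiers $\exists^{\ge i}$, $\exists^{\le i}$ and $\exists^{=i}$. A sentence is *prenex* if all its quantifiers come first. Its *quantifier rank* is the nesting depth of its quantifiers.

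### 2.3 RL-CONGEST on the $k$-WL Graph

We use *vertex* for the input graph and *node* for the network.

**Definition 1 (Order-$k$ Network).** The nodes are the tuples in $V^k$, and two nodes are linked when they differ in one coordinate. Node $\boldsymbol v$ knows its identifier, those of its neighbors, and its atomic type, that is, the bits $E(v_i,v_j)$. In each of $d$ rounds, it sends a message of $w\lceil\log n^k\rceil$ bits along each link. Different links may carry different messages. Finally, a designated node outputs one bit. We call $d$ the *depth* and $w$ the *width*.

The features in Theorem 8 of Cui et al. (2024) are functions of the atomic type, so nodes can compute them. We allow no other preprocessing. A global OR or AND readout can be simulated in $k$ more rounds.

### 2.4 Shallow Local Computation

Circuits have NOT gates and AND and OR gates of unbounded fan-in. Their size counts gates and wires.

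**Definition 2 (Shallow Network).** Suppose that, in every round and for the final output, each node applies a circuit of depth at most $h$ and size at most $S\ge n$ to all the bits it has seen. The circuit may depend arbitrarily on $n$, the node and the round. The network is *shallow* if
$$(\log S)^{(d+1)h}=n^{o(1)}.$$

Two cases are of particular interest.

- With computational resource $\mathsf C=\mathsf{AC}^0$, any depth $d=o(\log n/\log\log n)$ is allowed.
- With constant $d$ and $h$, the size may be $2^{n^{o(1)}}$. A node can then apply any function to $n^{o(1)}$ bits.

The second case contains every constant-depth order-$k$ GNN with states of $n^{o(1)}$ bits, unique identifiers, arbitrary message and update functions, and coordinate-wise maximum or minimum aggregation. Exact sums over all neighbors are not covered.

Our lower bounds also hold for randomized networks. These are distributions over networks with the same parameters that err with probability at most $1/3$ on each graph.

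## 3 Why Existing Bounds Do Not Locate the Limit

**Symmetry Arguments Require Anonymity.** The graphs of Cai et al. (1992) defeat $k$-WL because their local symmetries cannot be told apart. Identifiers remove these symmetries.

**Running-Time Bounds Depend on the Nodes.** Under the Strong Exponential Time Hypothesis, finding a dominating set of size $s\ge3$ takes time $n^{s-o(1)}$ (Pătraşcu & Williams, 2010; see also Williams, 2014). Bringmann & Slusallek (2021) give conditional bounds for detecting patterns of bounded treewidth. Such results transfer to networks by sequential simulation. They are conditional, and they weaken as nodes get more time.

**Circuit-Size Bounds Have the Same Dependence.** Rossman (2008) proved that constant-depth circuits for $s$-clique have size $\omega(n^{s/4})$. Amano (2010) and Li et al. (2017) extended his method to other patterns. For local circuits of size $n^c$, the clique bound excludes about $4(k+c)$ variables. No bound on circuit size alone can be independent of $c$, since every fixed sentence has polynomial-size $\mathsf{AC}^0$ circuits.

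**Communication Bounds Face a Barrier.** Multi-round lower bounds for parallel queries typically restrict messages to carry tuples (Beame et al., 2017). There is a reason for such restrictions: the congested clique simulates bounded-depth threshold circuits (Drucker et al., 2014), and each line of the $k$-WL graph is a congested clique. Our main theorem for unrestricted nodes would give an explicit $N$-bit function that needs $N^{1+\Omega(1)}$ wires in threshold circuits of every constant depth. We know of no such bound.

We therefore restrict the depth of local computation, while leaving its polynomial size and the content of messages unrestricted.

## 4 Our Results

### 4.1 One More Variable Is Free

**Theorem 1.** *Let $k\ge2$ and $\varphi\in\mathcal C^{k+1}$. For all large $n$, an order-$k$ network of width one decides $\varphi$ at depth equal to the quantifier rank of $\varphi$. Each round takes $O(n)$ local time and can be implemented by $\mathsf{AC}^0$ circuits. These have size $O(n)$ if $\varphi\in\mathcal L^{k+1}$.*

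Identifiers let a node match the messages from $\boldsymbol v_{[1]\leftarrow u},\dots,\boldsymbol v_{[k]\leftarrow u}$ that concern the same $u$. It can therefore perform the folklore WL update, whose connection with $\mathcal C^{k+1}$ is due to Cai et al. (1992).

At the other extreme, width $n$ decides every fixed sentence in two rounds. Each node $\boldsymbol v$ learns the adjacency row of $v_1$ along coordinate 2 and forwards it along coordinate 1. Every node then knows the graph.

### 4.2 Two More Variables Require Polynomial Width

Define
$$\delta_k=\max_{b\in[k]}\ \frac{2b}{b+1}\Bigl(1-\frac b{k+1}\Bigr)-1 .$$
Taking $b=2$ gives $\delta_k\ge1/27$ for $k\ge8$. Taking $b=\lfloor\sqrt{k+1}\rfloor$ gives $\delta_k\ge1-4/\sqrt{k+1}$.

**Theorem 2.** *Suppose that either*

*(a) $k\ge8$, $s=k+2$ and $0\le\delta<\delta_k$; or*

*(b) $k\ge2$, $s=k+3$ and $0\le\delta<1$.*

*Then there is a sentence $\varphi\in\mathcal L^s$ such that every shallow order-$k$ network of width at most $n^\delta$ fails to decide $\varphi$ on connected $n$-vertex graphs, for all large $n$.*

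Thus, for shallow networks of width $n^{o(1)}$, the largest $s$ for which all of $\mathcal C^s$ can be decided is exactly $k+1$ when $k\ge8$. For $2\le k\le7$, it is $k+1$ or $k+2$. The proof has three ingredients.

**A Shallow Node Sees Few Input Bits.** We adapt Rossman's (2008) planting argument from single gates to everything a node receives. After a random restriction, each message bit depends on constantly many input bits. Each node then depends on at most $n^{1+\delta+o(1)}$ of them, however large its circuits are.

**Few Input Bits Check Few Candidates.** The sentence asks for a tuple that passes many tests, each of which reads one adjacency bit at a hashed address. The hash family is an expander, so a small set of bits contains the tests of few tuples. Building expanders from small random tables follows Siegel (2004) and Christiani et al. (2015). We store the tables in the graph and evaluate the hash in place, with one spare variable.

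**The Spare Variable Can Be Borrowed.** In case (a), the candidate already occupies all $k+2$ variables. Each test therefore ignores one of them and reuses its name. A projection inequality bounds the resulting loss, as in communication bounds for matrix multiplication (Irony et al., 2004). We also requantify the last variable many times. This spreads out the tests, so that those ignoring any one variable filter out few candidates.

### 4.3 Prenex Sentences Are Hard for Small Nodes

The sentences in Theorem 2 reuse their variables. For prenex sentences, we prove a bound that depends on local size.

**Theorem 3.** *Let $k\ge2$ and $0<\epsilon<1$. No shallow order-$k$ network with local circuits of size at most $n^{2-\epsilon}$ decides whether a graph has a dominating set of size at most $k+2$, regardless of its width.*

This property is expressed by the prenex sentence
$$\exists x_1\cdots\exists x_{k+2}\,\forall z\ \bigvee_i\bigl(z=x_i\vee E(z,x_i)\bigr).$$
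Theorem 3 is an unconditional counterpart, for shallow circuits, of the bound of Pătraşcu & Williams (2010).

## 5 Some Open Problems

Four questions remain. (1) Does Theorem 2(a) hold for $2\le k\le7$? (2) What is the optimal width exponent for $k+2$ variables? (3) Can shallow networks of width $n^{o(1)}$ decide all *prenex* sentences with $k+2$ variables? (4) Can the lower bound be extended to nodes with parity gates?

## 6 Conclusions

The model-checking theorem of Cui et al. (2024) extends from prenex $\mathcal C^k$ to all of $\mathcal C^{k+1}$. For shallow networks of order $k\ge8$, one further variable raises the necessary width from one to a polynomial in $n$. Neither identifiers, randomness nor larger polynomial-size local circuits avoid this cost.

# Appendices

## A Proof of Theorem 1

*Proof.* Call an occurrence of a subformula *basic* if it is an atom or begins with a quantifier. Since $k\ge2$ and there are $k+1$ names, a basic formula has at most $k$ free variables. Working from the outside in, we give each basic occurrence $\psi$ an injection $\iota_\psi$ from its free variables to $[k]$. The outermost occurrences have no free variables.

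Suppose that $\psi$ quantifies $z$ over a Boolean combination of basic formulas $\theta$. Let $\iota_\theta$ agree with $\iota_\psi$ on the free variables of $\theta$ other than $z$. If $z$ is free in $\theta$, there are at most $k-1$ such variables, and we send $z$ to a coordinate $i_\theta$ that none of them uses.

Write $\psi[\boldsymbol v]$ for the truth value of $\psi$ under the assignment $x\mapsto v_{\iota_\psi(x)}$. Node $\boldsymbol v$ initially knows these values for all atoms. In round $t$, it broadcasts its values for all basic occurrences of rank less than $t$. This is a constant number of bits, so it fits in one message for large $n$.

Let $\psi$ have rank $t$, and extend its assignment by $z\mapsto u$. The value of $\theta$ is then $\theta[\boldsymbol v_{[i_\theta]\leftarrow u}]$ if $z$ is free in $\theta$, and $\theta[\boldsymbol v]$ otherwise. Node $\boldsymbol v$ knows all these values after round $t$. It evaluates the Boolean combination for each $u$ and applies the quantifier, in $O(n)$ time.

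An ordinary quantifier is one AND or OR gate. A fixed counting quantifier has constant-depth circuits of polynomial size. After the last round, every node can evaluate $\varphi$. ∎

## B Planting and Random Restrictions

This appendix gives the form of Rossman's (2008) argument that we need.

A *planting scheme* consists of a set $P$ of constant size, finite sets $W$ and $\Omega$, and maps $a_e:\Omega\to W$ for $e\in P$. A *position* is an element of $P\times W$. An *input* $X$ is a set of positions, identified with its indicator vector. For $I\subseteq P$, put
$$A_I(\omega)=\{(e,a_e(\omega)):e\in I\}.$$
The *target function* has $f(X)=1$ exactly when $A_P(\omega)\subseteq X$ for some $\omega\in\Omega$.

Let $X$ contain each position independently with probability $p$, and let $\omega$ be uniform and independent of $X$. For a function $F$ on inputs, consider the map
$$Z\mapsto F(X\cup A_Z(\omega)),\qquad Z\subseteq P.$$
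Let $\operatorname{Sens}(F)\subseteq P$ be the random set of elements on which this map depends. We say that $F$ *sees* $I$ if the map, restricted to $Z\subseteq I$, depends on every element of $I$. We use three facts.

**(S1)** If $F$ is determined by $F_1,\dots,F_r$, then $\operatorname{Sens}(F)\subseteq\bigcup_i\operatorname{Sens}(F_i)$. A single input bit has at most one element in its sensitive set.

**(S2)** If $F$ is a tuple whose components include $F_1,\dots,F_r$, then $F$ sees $\bigcup_i\operatorname{Sens}(F_i)$. Indeed, the value of $F_i$ depends only on $Z\cap\operatorname{Sens}(F_i)$, so each dependence is witnessed inside the union.

**(S3)** Suppose that $|\Omega|p^{|P|}=o(1)$ and that a randomized algorithm computes $f$ with error at most $1/3$. Then, for some fixing of its coins, its output has a nonempty sensitive set with probability at least $1/3-o(1)$. This is because $f(X)=0$ with probability $1-o(1)$, whereas $f(X\cup A_P(\omega))=1$ always.

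Let $\rho$ be a restriction that independently sets each position to $1$ with probability $p$, to $*$ with probability $\sigma$, and otherwise to $0$. Write $\operatorname{Rel}(F|_\rho)$ for the set of starred positions on which $F|_\rho$ depends.

**Lemma 1.** *For every $F$ and $I$,*
$$\Pr_{X,\omega}[F\text{ sees }I]\le\sigma^{-|I|}\Pr_{\rho,\omega}\bigl[A_I(\omega)\subseteq\operatorname{Rel}(F|_\rho)\bigr].$$

*Proof.* Fix $\omega$ and write $A=A_I(\omega)$. If $F$ sees $I$, then $X\cap A=\emptyset$. Conditioning on $X\cap A=\emptyset$ therefore cannot lower the probability that $F$ sees $I$.

The resulting law of $X$ is the law of the set of ones of $\rho$, conditioned on $A$ being starred. That condition has probability $\sigma^{|I|}$. Under it, every $X\cup A_Z(\omega)$ with $Z\subseteq I$ is a completion of $\rho$. So if $F$ sees $I$, then $A\subseteq\operatorname{Rel}(F|_\rho)$. Averaging over $\omega$ proves the lemma. ∎

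Call a circuit of size at most $S\ge n$ and depth $h\ge1$ *shallow* if $(\log S)^h=n^{o(1)}$. This implies $h=o(\log n)$, so the property survives a polynomial increase in size. In particular, unrolling a shallow network gives a shallow circuit.

We use the switching lemma (Håstad, 1986; see O'Donnell, 2014) in the following form. A *uniform $q$-restriction* independently stars each variable with probability $q$ and otherwise assigns it a fair bit. Under such a restriction, a CNF or DNF of width $t_0$ has decision-tree depth at least $t$ with probability at most $(10qt_0)^t$.

**Lemma 2.** *Suppose that $2p+\sigma\le1$ and $\sigma/p\le n^{-\eta}$ for a constant $\eta>0$. For every constant $C$ there is a constant $J$ such that, for large $n$, each gate $F$ of a shallow circuit satisfies*
$$\Pr_\rho\bigl[|\operatorname{Rel}(F|_\rho)|>J\bigr]\le n^{-C}.$$

*Proof.* Generate $\rho$ by first zeroing each position with probability $1-2p-\sigma$. Then apply a uniform $q$-restriction to the others, where $q=\sigma/(2p+\sigma)\le n^{-\eta}$.

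Put $t_0=\lceil\log S+(C+1)\log n\rceil$. Shallowness gives $(20t_0)^{h+1}=n^{o(1)}$. Split the uniform restriction into $h$ stages with parameter $1/(20t_0)$, followed by one with parameter $q_1=q(20t_0)^h\le n^{-\eta+o(1)}$.

A gate whose inputs have decision-tree depth at most $t_0$ is a CNF or DNF of width $t_0$. After the next stage, it has decision-tree depth at most $t_0$, except with probability $2^{-t_0}$. By induction on height, all gates have this property after $h$ stages, except with probability $S2^{-t_0}\le n^{-C-1}$.

The last stage leaves $F$ with decision-tree depth at least $t$ with probability at most $(10q_1t_0)^t\le n^{-\eta t/2}$. Take $t=\lceil2(C+1)/\eta\rceil$ and $J=2^t$. ∎

## C A Hash Family Computable in Place

Let $\Sigma$ be an alphabet, $R=\Sigma^c$ and $Q=|R|$. Consider registers $u_1,\dots,u_\ell\in R$. An *elementary step* replaces one specified symbol of $u_1$ or $u_2$ by $\theta(u_1,u_2,\chi)$. Here $\theta$ is an arbitrary function, and $\chi$ is a specified symbol of one of $u_3,\dots,u_\ell$.

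**Lemma 3.** *Fix $\ell\ge3$, $c\ge1$ and $0<\xi<1$. There is a finite set $\Lambda$ with $|\Lambda|>1/\xi$ such that, for all large $|\Sigma|$, there are maps $H_\lambda:R^\ell\to R^2$, $\lambda\in\Lambda$, with the following properties.*

1. *For fixed $u_3,\dots,u_\ell$, each $H_\lambda$ is a bijection of $(u_1,u_2)$.*
2. *Every $\mathcal S\subseteq R^\ell$ with $|\mathcal S|\le Q^{2-\xi}$ satisfies $\mathbb E_\lambda|H_\lambda(\mathcal S)|\ge(1-\xi/3)|\mathcal S|$.*
3. *A sequence of elementary steps leaves $H_\lambda(u_1,\dots,u_\ell)$ in the first two registers and writes to both. The number of steps and their specified symbols do not depend on $\Sigma$.*

*Proof.* Put $\tau=c(\ell-2)$, $\eta=\xi/(3\tau)$ and $N=\lceil4/(\xi\eta)\rceil$.

**Absorbing one symbol.** Choose independent uniform permutations $\pi_{i,\chi}$ of $R^2$, for $i\in[N]$ and $\chi\in\Sigma$. Let $\Gamma_i(z,\chi)=\pi_{i,\chi}(z)$.

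Fix $\mathcal S\subseteq R^2\times\Sigma$ of size $t\le Q^{2-\xi}$, and expose the $Nt$ values of the maps $\Gamma_i$ on $\mathcal S$ one by one. Given the past, a value repeats an earlier value of the same $\Gamma_i$ with probability at most $t/(Q^2-t)\le2Q^{-\xi}$. The probability of more than $\eta Nt$ repeats is thus at most
$$2^{Nt}(2Q^{-\xi})^{\eta Nt}\le(4^NQ^{-4})^t.$$
There are at most $Q^{3t}$ sets of size $t$, and $\sum_{t\ge1}(4^N/Q)^t<1$ for large $Q$. We may therefore fix permutations such that
$$\mathbb E_i|\Gamma_i(\mathcal S)|\ge(1-\eta)|\mathcal S|\quad\text{whenever }|\mathcal S|\le Q^{2-\xi}.\tag{1}$$

**Absorbing all symbols.** Let $\chi_1,\dots,\chi_\tau$ be the symbols of $u_3,\dots,u_\ell$. For $\lambda=(i_1,\dots,i_\tau)\in\Lambda=[N]^\tau$, define
$$H_\lambda(u_1,\dots,u_\ell)=\pi_{i_\tau,\chi_\tau}\circ\dots\circ\pi_{i_1,\chi_1}(u_1,u_2).$$
Property 1 is immediate.

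Given $\mathcal S$, let $\mathcal S_j$ be the set of tuples consisting of the state after $j$ permutations and the unread symbols $\chi_{j+1},\dots,\chi_\tau$. Partition $\mathcal S_{j-1}$ according to $\chi_{j+1},\dots,\chi_\tau$, and apply (1) to each part. This gives $\mathbb E_{i_j}|\mathcal S_j|\ge(1-\eta)|\mathcal S_{j-1}|$. Since $(1-\eta)^\tau\ge1-\xi/3$, property 2 follows.

**Computing in place.** Every permutation $\pi$ of $\Sigma^r$ can be computed by overwriting the coordinates $1,2,\dots,r,\dots,2,1$ in this order, each by a function of the current word (Beneš, 1965; Burckel et al., 2014). We recall the argument.

Form a bipartite multigraph on two copies of $\Sigma^{r-1}$. For each word $z$, join its last $r-1$ symbols to those of $\pi(z)$. The graph is $|\Sigma|$-regular, so König's theorem gives a proper edge coloring by $\Sigma$. Write the color of $z$ in coordinate 1. Each color class is a permutation of $\Sigma^{r-1}$, which we compute recursively. The color and the new tail determine the edge, and hence the first symbol of $\pi(z)$.

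Applying this with $r=2c$ to each $\pi_{i,\chi}$ proves property 3. ∎

## D The Hard Sentence

Let $\mathcal T$ be one of two families of subsets of $[k+1]$, whose members we call *views*:

- in case (a), all subsets of size $k$;
- in case (b), only the set $[k+1]$.

Fix constants $c,g$ and $\xi$. Apply Lemma 3 with $\ell$ equal to one plus the size of a view. Define a planting scheme by
$$P=[g]\times\mathcal T\times\Lambda,\qquad W=R^2,\qquad\Omega=R^{k+1}\times R^g.$$
For $\omega=(\boldsymbol x,y_1,\dots,y_g)$, its addresses are
$$a_{(j,T,\lambda)}(\omega)=H_\lambda(y_j,\boldsymbol x_T),$$
where $\boldsymbol x_T$ lists the coordinates of $\boldsymbol x$ in $T$. Let $f$ be the target function.

**Lemma 4.** *There is a sentence $\varphi$, in $\mathcal L^{k+2}$ in case (a) and in $\mathcal L^{k+3}$ in case (b), with the following property. For every large $n$, there are an alphabet $\Sigma$ with $n=\Theta(Q^{1+2/c})$ and connected $n$-vertex graphs $G_X$ such that $G_X\models\varphi$ exactly when $f(X)=1$. Each adjacency bit of $G_X$ is a constant or one bit of $X$.*

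*Proof.* We first work with constantly many disjoint vertex classes, called *sorts*, and with a predicate for each. There are no edges other than those specified. Begin with copies $U_1,\dots,U_{k+1},U_0$ of $R$. The sentence is
$$\exists x_1\in U_1\cdots\exists x_{k+1}\in U_{k+1}\ \bigwedge_{j\in[g]}\ \exists y\in U_0\ \bigwedge_{T\in\mathcal T,\ \lambda\in\Lambda}\Psi_{(j,T,\lambda)}(y,\boldsymbol x_T).$$
We construct $\Psi_e$, for $e=(j,T,\lambda)$, to say that $(e,H_\lambda(y,\boldsymbol x_T))\in X$. It uses its free variables as the registers $u_1,\dots,u_\ell$, together with one spare variable $z$. In case (a), $z$ is the name omitted by $T$. In case (b), it is one additional name.

**Simulating a step.** Consider a step of the program for $H_\lambda$ that writes $\theta(u_1,u_2,\chi)$ into $u_1$, where $\chi$ is read from $u_i$. Steps writing to $u_2$ are symmetric. Create a fresh copy $B$ of $R\times\Sigma^2$ and a fresh copy $U$ of $R$. Join $(r,\chi',\nu)\in B$ to:

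- the vertex $r$ in the current sort of $u_1$;
- each vertex in the sort of $u_i$ whose specified symbol is $\chi'$;
- each vertex $r'$ in the current sort of $u_2$ with $\theta(r,r',\chi')=\nu$;
- the vertex of $U$ obtained from $r$ by writing $\nu$ in the specified place.

If $\Psi'$ describes the rest of the program, the formula for this step is
$$\exists z\in B\ \Bigl(E(z,u_1)\wedge E(z,u_i)\wedge E(z,u_2)\wedge\exists u_1\in U\ \bigl(E(z,u_1)\wedge\Psi'\bigr)\Bigr).$$
The first three atoms determine $z$ uniquely, and the fourth determines the new value of $u_1$. The formula $\Psi'$ may reuse $z$.

After the last step, use the atom $E(u_1,u_2)$. The final sorts of these two registers belong to $e$ alone. Join their vertices $r$ and $r'$ exactly when $(e,(r,r'))\in X$. The sentence now expresses $f(X)=1$, and it does not depend on $\Sigma$.

**Removing the sort predicates.** Number the sorts $1,\dots,K$. Add a path of *tags* $t_0,\dots,t_K$, each with a pendant leaf. Join $t_0$ to every vertex of every sort, and join $t_i$ to every vertex of sort $i$.

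The added leaves are the only vertices of degree one, and the tags are exactly their neighbors. The tag $t_0$ is the only one adjacent to all vertices that are neither tags nor leaves. The remaining tags are defined successively along the path. Each sort is therefore definable by a formula with one free variable and three names. Substituting these formulas needs no new names.

The graph has $\Theta(|\Sigma|^{c+2})$ vertices. Choose $|\Sigma|$ as large as possible subject to having at most $n$ vertices, and pad with more leaves at $t_0$. ∎

## E Proof of Theorem 2

*Proof.* We choose the sentence, bound how many candidates one node can check, and show that the output almost never reacts to a planted solution.

**Step 1: Parameters.** In case (a), choose $b$ attaining $\delta_k$, and put $\beta_0=b/(k+1)$ and $\gamma=(b+1)/b$. In case (b), put $\beta_0=0$ and $\gamma=1$. In both cases, the assumption on $\delta$ says that
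$$2\beta_0+\gamma(1+\delta)<2.$$
In particular, $2\beta_0<1$ and $\delta<1$. Choose $\xi>0$ so small that, with $\beta=\beta_0+\xi$ and $\mu=2\beta(1+2\xi)$,
$$\mu<1,\qquad(1+\xi)(1+\delta+\xi)<2-\xi,\tag{2}$$
$$\mu+(1+\xi)\bigl(k+\gamma(1+\delta+\xi)\bigr)<k+2.\tag{3}$$
This is possible because the inequalities are strict at $\xi=0$.

Choose integers $c\ge2/\xi$ and $g>(k+1)/\xi$, and take $\varphi$ from Lemma 4. It depends only on $k$, $\delta$ and the case, and $n=O(Q^{1+\xi})$. Put
$$M=|\mathcal T||\Lambda|,\qquad p=Q^{-(1+\xi)/M},\qquad\sigma=Q^{-(1+2\xi)/M}.$$
The hypotheses of Lemma 2 hold for large $n$. Also,
$$|\Omega|p^{|P|}=Q^{k+1-g\xi}=o(1).$$
By (S3), it suffices to show that the output of any deterministic shallow network on $G_X$ has a nonempty sensitive set with probability $o(1)$.

For $I\subseteq P$, let $I_j$ consist of its elements with first coordinate $j$. Call $I$ *heavy* if some $|I_j|\ge\beta M$, and *light* otherwise. Singletons are light, since $\xi|\Lambda|>1$. Call $I$ *moderate* if every $|I_j|<2\beta M$. The union of two light sets is moderate.

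**Step 2: Few Positions Cover Few Candidates.** Let $L=\lfloor n^{1+\delta+\xi}\rfloor$. We claim that if $|I_j|\ge\beta M$ and $Y$ is a set of at most $L$ positions, then
$$\Pr_\omega[A_{I_j}(\omega)\subseteq Y]\le(2L)^\gamma Q^{-(k+2)}.\tag{4}$$

The event depends only on $(\boldsymbol x,y_j)$. Let $\mathcal S\subseteq R^{k+2}$ be the set on which it holds, and let $\mathcal S_T$ be the projection of $\mathcal S$ to $(y_j,\boldsymbol x_T)$. Call $T$ *rich* if $(j,T,\lambda)\in I_j$ for at least $\xi|\Lambda|$ values of $\lambda$.

For a rich view, $|\mathcal S_T|<2L$. Otherwise, take a subset of $\mathcal S_T$ of size $2L$, which is at most $Q^{2-\xi}$ by (2). At least a $\xi$ fraction of the maps $H_\lambda$ send this subset to at most $L$ values. Its average image size is then at most $(1-\xi/2)\,2L$, contradicting Lemma 3.

In case (b), the only view is rich, so $|\mathcal S|<2L$.

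In case (a), we have $|I_j|\ge b|\Lambda|+\xi M$, so at least $b+1$ views are rich. Choose $b+1$ of them. Every coordinate of $\mathcal S$ is retained by at least $b$ of these projections. Shearer's inequality (Chung et al., 1986) states that $|\mathcal S|^b$ is then at most the product of the sizes of the projections. Hence $|\mathcal S|^b\le(2L)^{b+1}$, which proves (4).

**Step 3: Reduction to One Value of $j$.** We claim that there is a constant $J$ with the following property. If $F$ is a tuple of $B\le n^3$ gates of the unrolled network, $I$ is moderate and $j\in[g]$, then
$$\Pr[F\text{ sees }I]\le2^gQ^\mu\max_{|Y|\le JB}\Pr_\omega[A_{I_j}(\omega)\subseteq Y]+n^{-k-1}.\tag{5}$$

Call $\rho$ *good* if both of the following hold.

1. Each gate in $F$ depends on at most $J$ stars.
2. For every $\boldsymbol x$ and $j'$, at most $2Q\sigma^{|I_{j'}|}$ values of $y_{j'}$ make all of $A_{I_{j'}}(\omega)$ starred.

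Fix $\boldsymbol x$ and $j'$ in the second condition. By property 1 of Lemma 3, different values of $y_{j'}$ use disjoint positions. The count is therefore binomial, with mean
$$Q\sigma^{|I_{j'}|}\ge Q^{1-\mu}.$$
Since $\mu<1$, the Chernoff bound and a union bound show that this condition fails with superpolynomially small probability.

The quantity $\sigma^{-|P|}$ is polynomial in $n$. By Lemma 2 and a union bound over the gates in $F$, we can choose $J$ so that $\rho$ is bad with probability at most $\sigma^{|P|}n^{-k-1}$.

For good $\rho$, the set $Y=\operatorname{Rel}(F|_\rho)$ consists of at most $JB$ stars. The variables $y_{j'}$ are independent given $\boldsymbol x$, so
$$\Pr_\omega[A_I(\omega)\subseteq Y]\le\Pr_\omega[A_{I_j}(\omega)\subseteq Y]\prod_{j'\ne j}2\sigma^{|I_{j'}|}.$$
Substitute this into Lemma 1. The powers of $\sigma$ for $j'\ne j$ cancel, and $\sigma^{-|I_j|}\le Q^\mu$. This proves (5).

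**Step 4: No Node Becomes Heavy.** Let $F_{\boldsymbol v}$ list all input and message bits that node $\boldsymbol v$ ever sees. It has
$$B\le k^2+dkn\,w\lceil\log n^k\rceil\le n^{1+\delta+o(1)}$$
components, so $JB\le L$ for large $n$.

Say that a node is heavy at a given time if the union of the sensitive sets of the bits it has seen is heavy. Suppose that this ever happens, and choose a node $\boldsymbol v$ at the earliest such time.

Each bit that $\boldsymbol v$ has seen is an adjacency bit, or was computed by a node that was not yet heavy. By (S1), each has a light sensitive set. Add these sets one at a time until their union $I$ first becomes heavy. Then $I$ is also moderate, and $F_{\boldsymbol v}$ sees $I$ by (S2).

There are $n^k$ nodes and constantly many sets $I$. By (4) and (5), the probability that any node becomes heavy is at most
$$O\bigl(n^kQ^\mu L^\gamma Q^{-(k+2)}\bigr)+O(1/n).$$
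This is $o(1)$ by (3).

**Step 5: The Output Does Not React.** If no node becomes heavy, the sensitive set $I$ of the output is light, and the output sees $I$.

Fix a nonempty light set $I$ and an element $e\in I_j$. By property 1 of Lemma 3, the address $a_e(\omega)$ is uniform on $R^2$. Thus (5), with $B=1$, bounds the probability that the output sees $I$ by
$$2^gJQ^{\mu-2}+n^{-k-1}=o(1).$$
There are constantly many such sets. The output therefore has an empty sensitive set with probability $1-o(1)$, contradicting (S3). ∎

## F Proof of Theorem 3

*Proof.* Put $s=k+2$ and $r=s+1$. Unrolling the network gives a shallow circuit of size $n^{s-\epsilon+o(1)}$. We show that no such circuit detects dominating sets of size at most $s$.

**The Instances.** Let $q$ be a power of two. Let $R$ be the set of polynomials over $\mathbb F_q$ of degree less than $r$, and put $Q=|R|=q^r$. For a large constant $M$, choose $P\subseteq\mathbb F_q$ of size $M$, and set
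$$W=\mathbb F_q^s,\qquad\Omega=R^s,\qquad a_e(x_1,\dots,x_s)=(x_1(e),\dots,x_s(e)).$$
Each address is uniform on $W$, and any $r$ addresses determine $\omega$.

The graph has $s$ cliques $V_1,\dots,V_s$, each a copy of $R$. Each $V_i$ has at least $s+1$ *guards*, adjacent to exactly the vertices of $V_i$. There is also one vertex for each position $(e,u)$. It is adjacent to $x\in V_i$ exactly when $x(e)\ne u_i$ or $(e,u)\in X$. By choosing $q$ maximally and adding guards, we obtain exactly $n=\Theta(Q)$ vertices.

The guards force a dominating set of size at most $s$ to consist of one vertex from each $V_i$. It is thus a tuple $\omega\in\Omega$. Such a tuple dominates the vertex $(e,u)$ exactly when $u\ne a_e(\omega)$ or $(e,u)\in X$. A dominating set of size at most $s$ therefore exists exactly when $f(X)=1$.

**The Lower Bound.** Take $p=Q^{-r/M}$ and $\sigma=p^2$. Then $|\Omega|p^{|P|}=1/Q$, so (S3) applies, as does Lemma 2.

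For each AND or OR gate, add gates of the same type computing all prefixes of its list of inputs. The circuit remains shallow and has $n^{s-\epsilon+o(1)}$ gates. In a suitable order, every non-input gate is now determined by at most two earlier gates.

Suppose that some gate has at least $r$ sensitive elements. By (S1), the first such gate has a sensitive set $I$ with $r\le|I|<2r$, and it sees $I$. A set of $J$ positions contains $A_I(\omega)$ for at most $J^r$ values of $\omega$. Lemmas 1 and 2 and a union bound show that this event has probability at most
$$n^{s-\epsilon+o(1)}\,2^M\sigma^{-2r}\bigl(J^rQ^{-s}+n^{-s}\bigr)=n^{-\epsilon+4r^2/M+o(1)}.$$
This is $o(1)$ for large $M$.

Otherwise, an output with a nonempty sensitive set sees some $I$ with $1\le|I|<r$. Since each address is uniform, the same lemmas bound the probability of this by
$$2^M\sigma^{-r}\bigl(Jq^{-s}+n^{-s}\bigr)=O\bigl(Q^{2r^2/M-s/r}\bigr).$$
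This is also $o(1)$ for large $M$, contradicting (S3). ∎
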